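# Admissible algebraic estimators and the limit of polynomial shrinkage of a multivariate normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a $p$-variate normal distribution is estimated under quadratic or balanced loss. Benkhaled, Terbeche and Hamdaoui improved the James–Stein estimator repeatedly by raising the degree of a polynomial shrinkage factor. We determine whether such a process can stop, where it can lead, and how fast. First, we find all admissible estimators that are semialgebraic functions of the observation $X$. The only one with bounded risk is $X$ itself, for $p\le2$, and every inadmissible one is dominated by another semialgebraic estimator. Next, under a tail condition met by the usual shrinkage estimators, we show that polynomial corrections approximate every possible improvement. Hence polynomial estimators in $1/(1+\|X\|^2)$, each better than the last, can be made to converge to an admissible estimator. Finally, the least gain that remains available after degree $k$ is $\exp(-\Theta(k^{2/3}))$. Under Student errors, in contrast, the process can stop at degree one.

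## 1 Introduction

The estimation of $\theta$ from $X\sim N_p(\theta,I_p)$, $p\ge3$, has produced a long succession of simple formulas, each later improved. Stein [23] dominated $X$ by $(1-a/(b+\|X\|^2))X$. James and Stein [11] proposed $\delta_{JS}=(1-(p-2)/\|X\|^2)X$. This is dominated by its positive part, which Shao and Strawderman [22] dominated in turn. Li and Kuo [14] and Guo and Pal [10] improved $\delta_{JS}$ by adding negative powers of $\|X\|$; see Maruyama [17] for a review. Recently, Maruyama and Takemura [19, 20] found further improvements, some of them rational. Kubokawa [12] obtained an admissible improvement, which is a ratio of integrals.

Benkhaled, Terbeche and Hamdaoui [2] considered shrinkage factors that are polynomials in $1/\|X\|^2$. They went up to degree four and concluded that raising the degree gives a better estimator. This leaves three questions. Can every such formula be improved by another one? Can successive improvements reach an admissible estimator? How much is left to gain at a given degree?

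Cohen [6] determined all admissible linear estimators. Sacks [21] and Brown [4] showed that admissible estimators are generalized Bayes, hence analytic. This excludes the positive part, but says nothing immediate about smooth rational formulas. Strawderman and Cohen [26] gave criteria for testing whether a particular formula is generalized Bayes. In one dimension, Alghamdi and Calmon [1] and Datta and Polson [7] showed that a polynomial posterior mean is affine. None of these results says whether an improvement can be found within the same class of formulas. For the linear class it cannot always be found, and this is Stein's paradox.

In this work we answer the three questions.

* We extend Cohen's theorem to all semialgebraic estimators, with no symmetry assumption, and show that admissibility within this class is the same as admissibility (Theorem 3.5). For $p\geq3$, every minimax estimator in the class is strictly dominated by another.
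* We show that polynomial corrections can be iterated so as to converge to an admissible estimator (Theorem 3.9).
* We find the sharp exponent $2/3$ in the gain that remains at degree $k$ (Theorem 3.11).

Section 2 collects known facts. Section 3 proves the three theorems in this order. Section 4 gives examples and takes up the spherically symmetric extension proposed in [2]. The proofs of the lemmas are in the Appendix.

## 2 Preliminaries

Let $R(\delta,\theta)=E_\theta\|\delta(X)-\theta\|^2$. Estimators that agree almost everywhere are identified. All are assumed to have finite, hence continuous, risk. We write $\delta'\preceq\delta$ if $R(\delta',\theta)\le R(\delta,\theta)$ for all $\theta$. If the inequality is strict at every $\theta$, then $\delta'$ *strictly dominates* $\delta$. "Equivariant" refers to the orthogonal group.

The standard normal density is $\varphi$, and $c,C$ denote positive constants that may change from line to line. Put
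$$\langle x\rangle=(1+\|x\|^2)^{1/2},\qquad T=1/(1+\|x\|^2).$$

For a given $\delta$, the risk difference
$$D_\theta(h)=R(\delta+h,\theta)-R(\delta,\theta)=E_\theta\big[2h\cdot(\delta-\theta)+\|h\|^2\big]$$
is convex in $h$, and
$$D_\theta(sh)=sD_\theta(h)-s(1-s)E_\theta\|h\|^2. \tag{1}$$
In particular, every inadmissible estimator is strictly dominated.

**Definition 2.1.** A map is *algebraic* if it is semialgebraic, that is, if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. A *polynomial correction* is a map $Q(x)T^n$, where $Q:\mathbb R^p\to\mathbb R^p$ is a polynomial of degree less than $2n$.

Algebraic functions are closed under arithmetic operations, roots, definitions by algebraic cases, and infima over some of the variables. Each one satisfies $\Phi(x,f(x))=0$ for a nonzero polynomial $\Phi$ [3]. The equivariant polynomial corrections are the maps $P(T)x$, with $P$ a polynomial and $P(0)=0$.

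**Definition 2.2.** An estimator is *generalized Bayes* if it equals $\nabla\log M$, where $M(x)=\int e^{\theta\cdot x}\nu(d\theta)$ is finite everywhere and $\nu$ is a probability measure. The prior is $e^{\|\theta\|^2/2}\nu(d\theta)$. A probability law is *polynomial-normal* if it has a polynomial density with respect to a normal law, possibly degenerate.

The harmonic prior $\pi(\theta)=\|\theta\|^{2-p}$, $p\ge3$, has marginal density $m$ proportional to $I(\|x\|^2)$, where $I(s)=\int_0^1t^{p/2-2}e^{-st/2}dt$. Its estimator is $\delta_H=\psi(\|X\|^2)X$, with
$$\psi(s)=1+\frac{2I'(s)}{I(s)}=1-\frac{p-2}{s}+\frac{2e^{-s/2}}{sI(s)}. \tag{2}$$
It is admissible, and $\delta_H\preceq\delta_{JS}$ [12].

**Lemma 2.3** (Stein [24]). *Let $\delta(x)=x+g(x)$. Suppose that each $h_i$ is absolutely continuous in $x_i$ for almost all values of the other coordinates, and that $E_\theta|\partial_ih_i|$ and $E_\theta\|h\|^2$ are finite. Then $D_\theta(h)=E_\theta[\mathcal Dh]$, where*
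$$\mathcal Dh=2\operatorname{div}h+2g\cdot h+\|h\|^2 .$$

The next lemma recalls the inequalities of Markov and Bernstein, and a case of the minimum modulus theorem [13, Chapter I, Theorem 11].

**Lemma 2.4.**

i) *If $P$ has degree at most $k$ and $|P|\le1$ on $[0,1]$, then $|P'|\le2k^2$ on $[0,1]$, and $|P(t)|\le e^{2k\sqrt{|t|}}$ for all $t\in\mathbb C$.*

ii) *If $f$ is entire, $f(0)=1$ and $L>0$, there is $r\in[L,2L]$ such that*
$$\min_{|s|=r}\log|f(s)|\ge-C\max_{|s|\le4eL}\log|f(s)|,$$
*where $C$ is an absolute constant.*

## 3 Main results

The balanced loss used in [2] is $\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2$, with $0\le\omega<1$. Expanding the squares, as in Dey, Ghosh and Strawderman [8], its risk satisfies
$$R_\omega\big(\omega X+(1-\omega)\delta,\theta\big)=(1-\omega)^2R(\delta,\theta)+\omega(1-\omega)p .$$
The bijection $\delta\mapsto\omega X+(1-\omega)\delta$ preserves algebraic estimators, polynomial shrinkage factors and their degrees. It carries all results of this section to the balanced loss, so we take $\omega=0$.

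We need three lemmas, proved in the Appendix. The first is a local form of the Sacks–Brown theorem which specifies the shape of the improvement.

**Lemma 3.1.** *If $\delta$ is not generalized Bayes, it is strictly dominated by $\delta+h$ for some*
$$h(x)=Q(x)\mathbf 1\{\|x\|\le r\}+t\,x\,\mathbf 1\{\|x\|\le r+2,\ \|\delta(x)\|\le K\},$$
*where $Q$ is a polynomial map and $r,t,K$ are constants.*

The second lemma applies to an improvement the slow cutoffs that are usually applied to priors [5]. Put
$$\Lambda(x)=(e^2+\|x\|^2)^{1/2},\qquad \rho=\frac1{\Lambda\log\Lambda},\qquad \zeta_j=\Big(1-\frac{\log\log\Lambda}{j}\Big)_+ .$$

**Lemma 3.2.** *If $\delta$ has bounded risk, $\delta+h\preceq\delta$ and $0<s<1$, then $D_\theta(s\zeta_j^2h)\le Cj^{-2}\rho(\theta)^2$, with $C$ independent of $j$ and $\theta$.*

For the third lemma, let $\|u\|_*=\sup_\theta\langle\theta\rangle^4(E_\theta\|u\|^2)^{1/2}$. Then $\|u\|_*\le C\sup_x\langle x\rangle^4\|u(x)\|$. If $\delta$ has bounded risk and $\|u\|_*\le1$, the Cauchy–Schwarz inequality gives
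$$|R(\delta+u,\theta)-R(\delta,\theta)|\le C\|u\|_*\langle\theta\rangle^{-4}. \tag{3}$$

**Lemma 3.3.**

i) *Let $u$ be locally square integrable and $O(\|x\|^{-5})$ at infinity. Then $u$ is a $\|\cdot\|_*$-limit of polynomial corrections that are $O(\|x\|^{-5})$. They can be chosen equivariant if $u$ is.*

ii) *For $p\ge3$ and $k\ge3$, there is a polynomial $P_k$ of degree at most $k$ such that*
$$\|P_k(T)x-\delta_H(x)\|\le Ce^{-ck^{2/3}}\langle x\rangle^{-5}\quad\text{for all }x.$$

### 3.1 Algebraic estimators and admissibility

We first identify the algebraic generalized Bayes estimators.

**Proposition 3.4.** *Suppose that a generalized Bayes estimator $\nabla\log M$ agrees with an algebraic map on a set of positive measure. Then*
$$M(x)=Q(x)\exp\big(\tfrac12x^\top Ax+b\cdot x\big), \tag{4}$$
*where $Q$ is a positive polynomial and $A$ is symmetric and nonnegative definite. Moreover, $\nu$ has a polynomial density with respect to $N(b,A)$.*

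**Proof.** The function $M$ extends to an entire function on $\mathbb C^p$, with
$$M(0)=1,\qquad |M(z)|\le M(\operatorname{Re}z). \tag{5}$$
Let $f_j=\partial_jM/M$. On a real set of positive measure, $\Phi_j(x,f_j(x))=0$ for a nonzero polynomial $\Phi_j$. After multiplication by a power of $M$ the left side is entire, so the equation holds wherever $M\ne0$.

Let $a_j(z)$ be the leading coefficient of $\Phi_j$ in its last variable. Then $a_jf_j$ solves a monic equation with polynomial coefficients, so it has polynomial growth off $\{M=0\}$. By Riemann's extension theorem and Liouville's theorem, it is a polynomial. Thus $f_j$ is rational.

If $M(z_0)=0$, the logarithmic derivative of $t\mapsto M(tz_0)$ has a pole at $1$. Some $f_j$ is then unbounded near $z_0$, which forces $a_j(z_0)=0$. So the zeros of $M$ lie in $\{a_1\cdots a_p=0\}$. The finitely many irreducible components of this set are also irreducible as analytic sets. Dividing $M$ by their defining polynomials, with the right multiplicities, leaves an entire function without zeros.

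Hence $M=Qe^G$, with $Q$ a polynomial, $G$ entire, $Q(0)=1$ and $G(0)=0$. The gradient of $G$ is entire and rational, so $G$ is a polynomial. This factorization is unique, because the exponential of a nonconstant polynomial is not rational. Complex conjugation then shows that $Q$ and $G$ are real, and so $Q>0$ on $\mathbb R^p$.

The next step is the argument behind Marcinkiewicz's theorem [15]. Suppose $n=\deg G\ge3$. Choose a real $u$ at which the leading form of $G$ takes a value $\gamma\neq0$, and a nonreal $\xi$ with $\xi^n=\operatorname{sign}\gamma$. Apply (5) at $z=t\xi u$, take logarithms, divide by $t^n$ and let $t\to\infty$. This gives $|\gamma|\le\gamma(\operatorname{Re}\xi)^n<|\gamma|$, a contradiction. So (4) holds.

At $z=x+itu$, inequality (5) now reads
$$|Q(x+itu)|\le Q(x)\exp(t^2u^\top Au/2).$$
Thus $A$ is nonnegative definite and $Q$ is constant along $\ker A$. Write $Q(x)=Q_1(Ax)$ with $Q_1$ a polynomial. For $\Theta\sim N(b,A)$ and a polynomial $q$,
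$$E\big[q(\Theta)e^{\Theta\cdot x}\big]=e^{G(x)}E\,q(\Theta+Ax). \tag{6}$$
The map $q\mapsto Eq(\Theta+\cdot)$ is the identity plus an operator that lowers degrees. It therefore takes some $q$ to $Q_1$. Uniqueness of Laplace transforms gives $\nu=q\,N(b,A)$. ∎

**Theorem 3.5.** *Let $p\ge1$ and let $\delta$ be an algebraic estimator. The following are equivalent.*

a) *$\delta$ is admissible among all estimators.*

b) *No algebraic estimator strictly dominates $\delta$.*

c) *In suitable orthonormal coordinates $x=(y,z)\in\mathbb R^d\times\mathbb R^{p-d}$, with $0\le d\le2$,*
$$\delta(y,z)=(y,\delta_\Pi(z)),$$
*where $\delta_\Pi$ is the Bayes estimator for a polynomial-normal prior $\Pi$ on $\mathbb R^{p-d}$.*

By (6), every estimator in c) is rational.

**Proof.** Clearly a) implies b).

Assume b). The improvement in Lemma 3.1 is algebraic when $\delta$ is, so $\delta$ is generalized Bayes and (4) holds. Choose coordinates in which $A=\operatorname{diag}(\alpha_1,\dots,\alpha_p)$, and put $\ell_i=(\alpha_i-1)x_i+b_i$. The $i$th coordinate of $g=\delta-x$ is $\ell_i+\partial_iQ/Q$. For $h=(F/Q)e_i$ we get
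$$Q\,\mathcal Dh=2\partial_iF+2\ell_iF+F^2/Q .$$
We exclude three cases by exhibiting an algebraic improvement.

*Case 1: $\alpha_i\ge1$ and $\ell_i\not\equiv0$ for some $i$.* Let $\sigma=\inf_{x_i}Q$. It is a positive algebraic function of the other coordinates. With $F=-\sigma\ell_i$,
$$Q\,\mathcal Dh=-2\sigma(\alpha_i-1)-2\sigma\ell_i^2+\sigma^2\ell_i^2/Q\le-\sigma\ell_i^2 .$$

*Case 2: $\ell_i\equiv0$ and $Q$ depends on $x_i$, for some $i$.* For almost all values of the other coordinates, $Q$ is a positive polynomial in $x_i$ of degree at least two. So $\sigma=\inf_{x_i}Q/(1+x_i^2)$ is algebraic and almost everywhere positive. With $F=-\sigma x_i/(1+|x_i|)$,
$$Q\,\mathcal Dh\le-\frac{2\sigma}{(1+|x_i|)^2}+\frac{\sigma x_i^2}{(1+|x_i|)^2(1+x_i^2)}\le-\frac{\sigma}{(1+|x_i|)^2}.$$

In both cases $|h_i|\le C\langle x\rangle$ and $|\partial_iF|/Q\le C$. Also $E_\theta(\partial_iQ/Q)^2<\infty$, because $\delta$ has finite risk. So Lemma 2.3 applies, and $\delta+h$ strictly dominates $\delta$.

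With these cases excluded, we have $A=I_d\oplus A'$, where the eigenvalues of $A'$ lie in $[0,1)$, together with $b=(0,b')$ and $Q=Q(z)$. Thus
$$\delta(y,z)=\big(y,\ A'z+b'+\nabla\log Q(z)\big). \tag{7}$$

*Case 3: $d\ge3$.* Replacing $y$ by $(1-(d-2)/\|y\|^2)y$ gives a strict algebraic improvement.

So $d\le2$. Write $\theta=(\mu,\eta)$, and let $\nu'$ be the $\eta$-marginal of $\nu$. Its Laplace transform is $M(0,z)$, and it has a polynomial density with respect to $N(b',A')$. Since the eigenvalues of $A'$ are below $1$, the prior $e^{\|\eta\|^2/2}\nu'(d\eta)$ is a multiple of a polynomial-normal law. This proves c).

Finally, assume c), and suppose that $(\delta_1',\delta_2')$ strictly dominates $\delta$. Write $X=(Y,Z)$, fix $\mu$, and draw $\eta$ from $\Pi$. Since $Y$ is independent of $(\eta,Z)$, we have $\delta_\Pi(Z)=E[\eta\mid Y,Z]$. Hence $E\|\delta_2'-\eta\|^2\ge E\|\delta_\Pi-\eta\|^2$, and the right side is finite. It follows that $E\|\delta_1'-\mu\|^2<d$ for every $\mu$. This is absurd for $d=0$. For $d=1,2$, averaging $\delta_1'$ over $Z$ contradicts the admissibility of $Y$ [23]. ∎

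**Corollary 3.6.** *The only admissible algebraic estimator with bounded risk is $X$, for $p\le2$. For $p\ge3$, every minimax algebraic estimator is strictly dominated by another one, and no admissible minimax estimator agrees with an algebraic map on a set of positive measure.*

**Proof.** Suppose $d<p$ in (7). Take a ray in the $z$-space on which the leading form of $Q$ does not vanish. On unit balls moving to infinity along it, $\nabla\log Q\to0$ and $\|(A'-I)z\|\to\infty$ uniformly. So the risk is unbounded. The other statements follow from Theorem 3.5, Lemma 3.1 and Proposition 3.4. ∎

### 3.2 Polynomial shrinkage estimators

A shrinkage factor of degree $k\geq1$ in $1/\|X\|^2$ has finite risk only if $p>4k-2$. So in a fixed dimension the degree cannot be raised indefinitely. We remove this obstacle by using the indeterminate $T$, which has the form used by Stein [23].

**Definition 3.7.** An estimator $\delta=x+g$ is *regular* if it has bounded risk and $\kappa(x)=p-2+x\cdot g(x)$ satisfies one of the conditions
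$$\text{(A)}\ \ \limsup_{\|x\|\to\infty}\kappa(x)\log\|x\|\le0,\qquad\qquad \text{(B)}\ \ \liminf_{\|x\|\to\infty}\kappa(x)>0 .$$

For $\delta=(1-\phi(\|X\|^2)/\|X\|^2)X$ we have $\kappa=p-2-\phi$. An algebraic function of one variable is eventually zero or asymptotic to a multiple of a power. Hence every such estimator with algebraic $\phi$ and bounded risk is regular.

**Proposition 3.8.** *Let $\delta$ be regular, $\delta+h^*\preceq\delta$, $h^*\ne0$ and $\varepsilon>0$. There is a polynomial correction $h$ such that $\delta+h$ is regular, $E_0\|h-h^*\|^2<\varepsilon$, and*
$$D_\theta(h)\le-c\langle\theta\rangle^{-4}\quad\text{for all }\theta. \tag{8}$$
*Under (A) it can be chosen $O(\|x\|^{-3})$. If $\delta$ and $h^*$ are equivariant, it can also be chosen equivariant.*

**Proof.** We use the following observation repeatedly. Suppose that $\mathcal Du\le-\beta<0$ outside a ball, and that $\mathcal Du$ has an integrable majorant inside it. Then, for large $\|\theta\|$,
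$$D_\theta(u)\le Ce^{-\|\theta\|^2/4}-c\inf_{\|x-\theta\|\le1}\beta(x), \tag{9}$$
with constants depending only on the ball and the majorant.

*Step 1: a gain at infinity.* Under (A), let $w=x/(\Lambda^2\log\Lambda)$. Then
$$\mathcal Dw=(2\kappa\log\Lambda-1)\rho^2+O(\Lambda^{-4}).$$
Under (B), let $w=-aTx$ with $0<2a<\liminf\kappa$. Then
$$\mathcal Dw=(a^2-2a\kappa)T+O(T^2).$$
In both cases $\mathcal Dw\le-\rho^2/2$ outside a ball. By (9), there is $K$ such that $D_\theta(w)\le-c\rho(\theta)^2$ for $\|\theta\|\ge K$.

*Step 2: cutting off $h^*$.* Fix $s<1$ close to $1$. By (1), $D_\theta(sh^*)<0$ for all $\theta$. Choose $\eta>0$ so small that
$$(1-\eta)D_\theta(sh^*)+\eta D_\theta(w)<0\quad\text{for }\|\theta\|\le K.$$
Put $f=s\zeta_j^2h^*$, which has compact support. As $j\to\infty$, $E_\theta\|f-sh^*\|^2$ decreases to zero, uniformly on $\|\theta\|\le K$ by Dini's theorem. Outside this ball we apply Lemma 3.2. For large $j$ we obtain
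$$(1-\eta)D_\theta(f)+\eta D_\theta(w)\le-c\rho(\theta)^2\quad\text{for all }\theta. \tag{10}$$
Under (B), put $h_1=(1-\eta)f+\eta w$. It satisfies (8) by convexity.

*Step 3: removing the logarithm under (A).* Let $w_n=\tau_nw$, where $\tau_n=(1+\|x\|^2/n)^{-2}$. Since $\tau_n\le1$ and $\nabla\tau_n\cdot w\le0$, we have $\mathcal Dw_n\le\tau_n\mathcal Dw$. This is at most $-\tau_1\rho^2/2$ outside a fixed ball, and at most $|\mathcal Dw|$ inside. By (9) and the compact support of $f$,
$$(1-\eta)D_\theta(f)+\eta D_\theta(w_n)\le Ce^{-\|\theta\|^2/4}-c\langle\theta\rangle^{-7}<0$$
for $\|\theta\|\ge K'$, where $K'$ does not depend on $n$. On $\|\theta\|\le K'$ the left side converges uniformly to that of (10). So for large $n$, the map $h_0=(1-\eta)f+\eta w_n$ has $D_\theta(h_0)<0$ everywhere.

Now take $v=T^2x$, the analogue of the second-degree term in [2]. We have $\mathcal Dv=(2\kappa-4)T^2+O(T^3)$, so $D_\theta(v)\le-c\langle\theta\rangle^{-4}$ for large $\|\theta\|$. For small $\eta'>0$, the map $h_1=(1-\eta')h_0+\eta'v$ therefore satisfies (8).

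*Step 4: approximation.* In both cases, $h_1$ is the sum of an equivariant polynomial correction ($\eta'v$ or $\eta w$) and a map $u$ to which Lemma 3.3 i) applies. Replace $u$ by a close polynomial approximation, and call the result $h$. By (3), it satisfies (8).

Passing from $\delta$ to $\delta+h$ changes $\kappa$ by $O(T)$ under (A), and by $-\eta a+o(1)$ under (B). So regularity is preserved. The maps $w,w_n,v$ are uniformly bounded. Hence $E_0\|h-h^*\|^2<\varepsilon$ if $1-s$, $\eta$, $1/j$, $\eta'$ and the approximation error are small enough.

In the equivariant case, replace $h$ by its Haar average $\bar h(x)=\int O^{-1}h(Ox)\,dO$. Convexity gives $D_\theta(\bar h)\le\int D_{O\theta}(h)\,dO$ and $E_0\|\bar h-h^*\|^2\le E_0\|h-h^*\|^2$, so all the conclusions are kept. ∎

We measure the gain still available at the point of shrinkage by
$$\Delta(\delta)=\sup\{R(\delta,0)-R(\delta',0):\ \delta'\preceq\delta\}.$$
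The supremum is over all estimators. Taking $s=1/2$ in (1) gives
$$E_0\|\delta'-\delta\|^2\le4\Delta(\delta)\quad\text{whenever }\delta'\preceq\delta. \tag{11}$$
Thus $\Delta(\delta)=0$ exactly when $\delta$ is admissible.

**Theorem 3.9.** *Let $\delta_0$ be regular. There is a sequence $\delta_0\succeq\delta_1\succeq\delta_2\succeq\cdots$, each term obtained from the preceding one by adding a polynomial correction, and an admissible estimator $\delta_\infty\preceq\delta_0$, such that*
$$E_\theta\|\delta_n-\delta_\infty\|^2\to0\quad\text{for every }\theta .$$
*If $\delta_0$ is equivariant, the corrections can be taken of the form $P(T)X$, and $\delta_\infty$ is then equivariant. If $\delta_0$ is algebraic and $p\ge3$, every term strictly dominates the preceding one.*

**Proof.** If $\delta_n$ is admissible, put $\delta_{n+1}=\delta_n$. By Corollary 3.6, this never happens when $\delta_0$ is algebraic and $p\ge3$.

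Otherwise, choose an improvement on $\delta_n$ whose gain at $0$ exceeds $\Delta(\delta_n)/2$. In the equivariant case, average it over the orthogonal group, which does not reduce this gain. Proposition 3.8 gives a regular $\delta_{n+1}$ that strictly dominates $\delta_n$ and also gains more than $\Delta(\delta_n)/2$ at $0$. Hence $\Delta(\delta_{n+1})\le\Delta(\delta_n)/2$.

By (11), the sequence is Cauchy in $L^2(\varphi)$. Let $\delta_\infty$ be its limit. Fatou's lemma along a subsequence gives $\delta_\infty\preceq\delta_n$ for every $n$. Therefore $\Delta(\delta_\infty)\le\Delta(\delta_n)\to0$, and $\delta_\infty$ is admissible.

Finally, $E_\theta\|\delta_n-\delta_\infty\|^2\le4\sup R(\delta_0,\cdot)$ for all $\theta$. So the integrals of $\|\delta_n-\delta_\infty\|^2$ over unit balls are uniformly bounded. Together with local $L^2$ convergence, this gives convergence at every $\theta$. ∎

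### 3.3 The gain remaining at a given degree

Fix $p\ge3$. In this subsection constants depend only on $p$. Let $\mathcal P_k$ be the set of estimators $P(T)X\preceq\delta_{JS}$ with $\deg P\le k$.

For such an estimator, bounded risk forces $P(0)=1$. If $P'(0)=-a$, Lemma 2.3 shows that the risk is $p+(a^2-2a(p-2)+o(1))/\|\theta\|^2$ at infinity. Comparison with $\delta_{JS}$ gives
$$P(0)=1,\qquad P'(0)=-(p-2). \tag{12}$$
In particular, every member of $\mathcal P_k$ satisfies (A).

The idea of the lower bound is that, by (12), an admissible estimator too close to $P(T)X$ would produce an entire function with a negative number of zeros.

**Proposition 3.10.** *Every $\delta\in\mathcal P_k$ satisfies $\Delta(\delta)\ge e^{-Ck^{2/3}}$.*

**Proof.** Write $\delta=P(T)X$. By Theorem 3.9, there is an equivariant admissible $\delta^*\preceq\delta$. Put $\varepsilon^2=E_0\|\delta-\delta^*\|^2$. By (11), it suffices to prove $\varepsilon\ge e^{-Ck^{2/3}}$. We may assume $\varepsilon\le1$.

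*Growth of the Laplace transform.* By Lemma 3.1, $\delta^*=\nabla\log M$. Equivariance gives $M(x)=\mathcal M(\|x\|^2)$, where $\mathcal M(s)=\int\cosh(\theta_1\sqrt s)\,\nu(d\theta)$. This function is entire, has nonnegative Taylor coefficients, and equals $1$ at $0$.

By convexity of $\log M$, we have $\|\delta^*(x)\|=\xi(\|x\|)$ with $\xi$ nondecreasing. If $\|\theta\|=r$, then $\|X\|\ge r$ with probability at least $1/2$. Hence $\xi(r)^2/2\le E_\theta\|\delta^*\|^2\le2r^2+2p$. Integrating $\xi$, we obtain
$$|\mathcal M(s)|\le\mathcal M(|s|)\le e^{C(1+|s|)},\qquad s\in\mathbb C. \tag{13}$$

*Size of $P$.* Since $E_\theta\|\delta-X\|^2\le4p$, the integrals of $\|\delta-x\|^2$ over unit balls are at most $C$. So $\int\|\delta-x\|^2\langle x\rangle^{-p-2}dx\le C$. In the variable $t=T$, this implies
$$\int_0^1(P(t)-1)^2(1-t)^{p/2}dt\le C.$$
By Lemma 2.4 i), $|P-1|$ is at least half its maximum on an interval of length $1/(4k^2)$. Therefore $\max_{[0,1]}|P|\le Ck^{p/2+1}$.

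*Propagation of smallness.* Let $L=8k^{2/3}$ and $\Omega=\{L/4<|s|<4L\}$, and put
$$F(s)=2\mathcal M'(s)-P\Big(\frac1{1+s}\Big)\mathcal M(s).$$
On $\Omega$ we have $|1+s|^{-1}\le k^{-2/3}$. Lemma 2.4 i), (13) and Cauchy's inequality give $|F|\le e^{CL}$ on $\Omega$ and $|F'|\le e^{CL}$ on $[L,2L]$.

With $S\sim\chi_p^2$, we have $\varepsilon^2=E[S\,F(S)^2/\mathcal M(S)^2]$. Hence $\int_L^{2L}F^2\le e^{CL}\varepsilon^2$. If $\sigma=\max_{[L,2L]}|F|$, then $|F|\ge\sigma/2$ on a subinterval of length $\sigma e^{-CL}$. It follows that $\sigma\le e^{CL}\varepsilon^{2/3}$.

In the domain $\Omega\setminus[L,2L]$, the harmonic measure of the slit is at least some $\beta>0$ on $L\le|s|\le2L$. By scaling, $\beta$ does not depend on $L$. The maximum principle for $\log|F|$ gives
$$|F(s)|\le e^{CL}\varepsilon^{2\beta/3},\qquad L\le|s|\le2L .$$

*Counting zeros.* By Lemma 2.4 ii) and (13), there is $r\in[L,2L]$ with $|\mathcal M|\ge e^{-CL}$ on $|s|=r$. Let $N\geq0$ be the number of zeros of $\mathcal M$ inside this circle. The argument principle and (12) give
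$$\frac1{2\pi i}\oint_{|s|=r}\frac{F(s)}{\mathcal M(s)}\,ds=2N-P'(0)=2N+p-2\ge1 .$$
The integral has modulus at most $e^{CL}\varepsilon^{2\beta/3}$. Hence $\varepsilon\ge e^{-CL}$. ∎

**Theorem 3.11.** *For each $p\ge3$ there are $c,C,k_0>0$ such that, for all $k\ge k_0$, the class $\mathcal P_k$ is nonempty and*
$$e^{-Ck^{2/3}}\le\inf_{\delta\in\mathcal P_k}\Delta(\delta)\le e^{-ck^{2/3}} .$$

**Proof.** Only the upper bound remains. Apply Proposition 3.8 to $\delta_{JS}$ and $h^*=\delta_H-\delta_{JS}$. It gives an equivariant polynomial correction $h$ satisfying (8). In the identity
$$\delta_{JS}+h=\big(1-(p-2)(T+T^2)\big)x+h-(p-2)\frac{T^2x}{\|x\|^2},$$
approximate the last term by Lemma 3.3 i). By (3), we obtain a fixed polynomial estimator $\delta^\circ=P^\circ(T)X$ with
$$R(\delta^\circ,\theta)\le R(\delta_{JS},\theta)-c\langle\theta\rangle^{-4}.$$
By (2) and (12), $\delta^\circ-\delta_H=O(\langle x\rangle^{-3})$.

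Let $P_k$ be as in Lemma 3.3 ii), and write $\varepsilon_k=Ce^{-ck^{2/3}}$ for the factor there. Since $\delta_H\preceq\delta_{JS}$, (3) gives
$$R(P_k(T)X,\theta)\le R(\delta_{JS},\theta)+C\varepsilon_k\langle\theta\rangle^{-4}.$$
By convexity, for a suitable constant $C_1$ and all large $k$,
$$\delta^{(k)}=(1-C_1\varepsilon_k)P_k(T)X+C_1\varepsilon_k\delta^\circ\in\mathcal P_k .$$
The difference $u_k=\delta^{(k)}-\delta_H$ satisfies $\|u_k\|\le C\varepsilon_k\langle x\rangle^{-3}$.

Now $\int\langle\theta\rangle^{-3}\pi(\theta)\,d\theta<\infty$, and $\delta_H$ is the posterior mean under $\pi$. So for every $u$ with $\|u\|\le C\langle x\rangle^{-3}$, Fubini's theorem gives
$$\int\big[R(\delta_H+u,\theta)-R(\delta_H,\theta)\big]\pi(\theta)\,d\theta=\int\|u\|^2m\,dx .$$
Suppose $\delta^{(k)}+h\preceq\delta^{(k)}$, where $h$ is a polynomial correction that is $O(\|x\|^{-3})$. Then
$$\int\|u_k+h\|^2m\le\int\|u_k\|^2m\le C\varepsilon_k^2 .$$
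Since $\varphi\le Cm$, we get $E_0\|h\|^2\le C\varepsilon_k^2$. By Proposition 3.8, this bound extends to every improvement on $\delta^{(k)}$. The gain at $0$ is at most $2(pE_0\|h\|^2)^{1/2}$, so $\Delta(\delta^{(k)})\le C\varepsilon_k$. ∎

## 4 Examples

**Known estimators.** Let $p\ge3$. The following are algebraic and regular:

* Stein's estimator, $\delta_{JS}$ and its positive part;
* the estimators of [2], whenever their risk is finite;
* the estimators $X/\sum_{i=0}^n((p-2)/\|X\|^2)^i$ of [20];
* coordinatewise soft thresholding, for which $\kappa\to-\infty$.

Each is therefore the first term of an infinite sequence of algebraic estimators which improves strictly at every step and converges to an admissible estimator.

**The hypotheses of Corollary 3.6.** The prior with density proportional to $\|\theta\|^2e^{-\|\theta\|^2/2}$ gives
$$\Big(\frac12+\frac2{2p+\|X\|^2}\Big)X,$$
which is rational, nonlinear and admissible, but has unbounded risk. For $p=4$, formula (2) becomes $\psi(s)=1-2/s+1/(e^{s/2}-1)$. So a single exponential is enough to write down an admissible minimax estimator.

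**Spherically symmetric errors.** The authors of [2] propose extending their results to spherically symmetric models. The principle that a better estimator can always be built does not extend to all of them. Harmonic priors in such models are studied in [16, 18]. The point of the next result is that the estimator has degree one in Stein's original form.

**Proposition 4.1.** *Let $p\ge3$, and let $X-\theta$ have density $f(x)\propto(2+\|x\|^2)^{-(p+4)/2}$, the Student law with four degrees of freedom and identity covariance. Then*
$$\delta(X)=\Big(1-\frac{p-2}{p+\|X\|^2}\Big)X$$
*is minimax and admissible under quadratic loss.*

**Proof.** The error is a scale mixture of normals with variance $2/\chi_4^2$, so $E_0\|X\|^{-2}=2/(p-2)$. For such mixtures, Strawderman [25] proved that $(1-\phi(\|X\|^2)/\|X\|^2)X$ is minimax if $\phi$ is nondecreasing, $\phi(s)/s$ is nonincreasing and $0\le\phi\le2/E_0\|X\|^{-2}$. These conditions hold for $\phi(s)=(p-2)s/(p+s)$.

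Put $W=2+\|x\|^2$. The function $F\propto W^{-(p+2)/2}$ with $\nabla F=-xf$ is a probability density, because the covariance is $I_p$. The identity
$$\nabla^2W^{-s}=2s(2s+2-p)W^{-s-1}-8s(s+1)W^{-s-2}$$
and the behaviour at infinity identify the Newtonian potentials
$$F*\pi=W^{1-p/2},\qquad m_f:=f*\pi=(p+\|x\|^2)W^{-p/2}.$$
The posterior mean under $\pi$ is therefore $x+\nabla(F*\pi)/m_f=\delta(x)$.

For admissibility we use Blyth's method, with a symmetrization in the manner of Eaton [9]. Put
$$r(\theta)=\max(\|\theta\|,100),\qquad u=\log\log\log r,\qquad \chi_j=(1-u/j)_+ .$$
Let $B_j$ be the excess Bayes risk of $\delta$ under the finite prior $\chi_j^2\pi$. If $\delta$ were inadmissible, it would be strictly dominated, and $\chi_j\ge\chi_1$ would keep $B_j$ away from zero. So it suffices to show $B_j\to0$.

In terms of the posterior under $\pi$,
$$B_j=\int m_f(x)\frac{\|\operatorname{Cov}(\theta,\chi_j^2\mid x)\|^2}{E(\chi_j^2\mid x)}\,dx .$$
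Write the covariance using two independent posterior draws, factor $\chi_j(\theta)^2-\chi_j(\theta')^2$, and apply the Cauchy–Schwarz inequality. This gives
$$B_j\le j^{-2}\iint\|\theta-\theta'\|^2\big(u(\theta)-u(\theta')\big)^2J(\theta,\theta')\,d\theta\,d\theta',$$
where $J=\pi(\theta)\pi(\theta')\int f(x-\theta)f(x-\theta')m_f(x)^{-1}dx$.

By symmetry, consider $\|\theta\|\le\|\theta'\|$. The integrand vanishes unless $\|\theta'\|\ge100$. Split the integral in $J$ at $\|x\|=2\|\theta'\|$, and use $m_f^{-1}\le C\langle x\rangle^{p-2}$ and $f*f\le Cf$. The inner part is at most $C\|\theta'\|^{p-2}f(\theta-\theta')$, and the outer part is $O(\|\theta'\|^{-10})$. Hence $J\le C\pi(\theta)\langle\theta-\theta'\rangle^{-p-4}$.

With $r=r(\theta)$, concavity gives
$$0\le u(\theta')-u(\theta)\le\frac{\log(1+\|\theta-\theta'\|/r)}{\log r\,\log\log r}.$$
Also $\int\|a\|^2\log^2(1+\|a\|/r)\langle a\rangle^{-p-4}da\le Cr^{-2}\log r$. Therefore
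$$B_j\le\frac C{j^2}\int\frac{\|\theta\|^{2-p}\,d\theta}{r^2\log r\,(\log\log r)^2}\le\frac C{j^2}.\qquad∎$$

## 5 Appendix

**Proof of Lemma 3.1.** Fix an integer $r\ge1$. Let $B=\{\|x\|\le r\}$ and $U=\{\|x\|\le r+2,\ \|\delta(x)\|\le K\}$. Take $K$ so large that $U$ contains at least half the volume of every cap $\{\|x\|\le r+2,\ u\cdot x\ge r+1\}$, $\|u\|=1$. Then
$$Z(\theta):=\int_Ue^{\theta\cdot x}\varphi(x)\,dx\ge ce^{(r+1)\|\theta\|}.$$

Put $L_\theta(h)=\int h\cdot(\delta-\theta)e^{\theta\cdot x}\varphi\,dx$ and $v=x\mathbf 1_U$. Convexity of $\log Z$ gives $\theta\cdot\nabla Z\ge Z\log(Z/Z(0))$. Hence, for large $\|\theta\|$,
$$-L_\theta(v)\ge\theta\cdot\nabla Z(\theta)-K(r+2)Z(\theta)\ge Z(\theta).$$
Let $W(\theta)=\max\{Z(\theta),-L_\theta(v)\}$. Then $L_\theta(v)/W(\theta)\to-1$ at infinity. For a polynomial map $Q$,
$$|L_\theta(Q\mathbf 1_B)|\le C\langle\theta\rangle e^{r\|\theta\|}=o(W(\theta)).$$
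So the functions $L_\theta(h)/W(\theta)$, with $h=Q\mathbf 1_B+tv$, form a linear space $\mathcal V$ of continuous functions on the compact space $\mathbb R^p\cup\{\infty\}$. Each such $h$ also satisfies $\int\|h\|^2e^{\theta\cdot x}\varphi\,dx\le C_hW(\theta)$.

Suppose that some member of $\mathcal V$ is negative on the whole compact space. For the corresponding $h$ and small $\varepsilon>0$,
$$e^{\|\theta\|^2/2}D_\theta(\varepsilon h)\le(-2c\varepsilon+C_h\varepsilon^2)W(\theta)<0,$$
which is the required improvement.

Otherwise, separate $\mathcal V$ from the open cone of negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ on $\mathbb R^p\cup\{\infty\}$ that annihilates $\mathcal V$. It is not concentrated at $\infty$, where $L(v)/W=-1$.

Let $\nu_r$ be the probability measure on $\mathbb R^p$ proportional to $W^{-1}\mu$. Its Laplace transform $M_r$ is finite for $\|x\|<r+1$. By Fubini's theorem,
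$$\int_BQ\cdot(\delta M_r-\nabla M_r)\,\varphi\,dx=0$$
for every polynomial map $Q$. Thus $\delta=\nabla\log M_r$ almost everywhere on $B$.

If this second alternative held for every $r$, all the $M_r$ would agree on the unit ball. Then all the $\nu_r$ would be equal, and $\delta$ would be generalized Bayes. ∎

**Proof of Lemma 3.2.** Write $a=\zeta_j(\theta)$, $d=\zeta_j(X)-a$ and $N=2\|\delta-\theta\|+\|h\|$. Since $D_\theta(h)\le0$ and $\zeta_j(X)^4\le(a+d)^2$,
$$\begin{aligned}D_\theta(s\zeta_j^2h)&\le D_\theta(s\zeta_j^2h)-sa^2D_\theta(h)\\&\le E_\theta\big[-s(1-s)a^2\|h\|^2+(2a|d|+d^2)\|h\|N\big]\\&\le\Big(1+\frac1{s(1-s)}\Big)E_\theta[d^2N^2].\end{aligned}$$
We have $\|\nabla\zeta_j\|\le\rho/j$ and $\rho(x)\le C\rho(\theta)\langle x-\theta\rangle^2$. Therefore $|d|\le Cj^{-1}\rho(\theta)\langle X-\theta\rangle^3$.

Both $\delta$ and $\delta+h$ have bounded risk. So the integrals of $\|\delta-x\|^2$ and $\|h\|^2$ over unit balls are uniformly bounded. It follows that $\sup_\theta E_\theta[\langle X-\theta\rangle^6N^2]<\infty$, which completes the proof. ∎

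**Proof of Lemma 3.3.** i) The part of $u$ outside a large ball has small $\|\cdot\|_*$-norm. For maps supported in a fixed ball, $\|\cdot\|_*$ is bounded by a multiple of the $L^2$ norm. So we may assume that $u$ is continuous with compact support.

The scalar functions $qT^n$ with $\deg q<2n$ form an algebra in $C_0(\mathbb R^p)$ that separates points and vanishes nowhere. By the Stone–Weierstrass theorem, each coordinate of $T^{-2}u$ is a uniform limit of such functions. Multiplying by $T^2$ gives the result. For equivariant $u$, average over the orthogonal group, which does not increase $\|\cdot\|_*$.

ii) With $t=1/(1+s)$, write $\psi(s)=1-(p-2)(t+t^2)+t^3H(t)$. The function $H$ is real analytic on $(0,1]$, and (2) gives
$$H(t)=-\frac{p-2}{1-t}+\frac{2(1+s)^3e^{-s/2}}{sI(s)}. \tag{14}$$
Let $J(\vartheta)=H(\sin^2(\vartheta/2))$, so that $s=\cot^2(\vartheta/2)$. Then $J$ is even, $2\pi$-periodic and real analytic off $2\pi\mathbb Z$. The first term of (14) is analytic at $\vartheta=0$.

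As $s\to\infty$ in the sector $|\arg s|\le\pi/4$, we have $I(s)\sim\Gamma(p/2-1)(2/s)^{p/2-1}$. So for small real $\vartheta\ne0$, the second term of (14) is holomorphic and $O(e^{-c/\vartheta^2})$ on the disc with centre $\vartheta$ and radius $|\vartheta|/10$. By Cauchy's inequality, its $n$th derivative at $\vartheta$ is at most
$$C\,n!\,(10/|\vartheta|)^ne^{-c/\vartheta^2}.$$
This tends to zero with $\vartheta$, and is at most $C^{n+1}n^{3n/2}$. Hence $J$ is smooth everywhere, and $\sup|J^{(n)}|\le C^{n+1}n^{3n/2}$.

The $l$th cosine coefficient of $J$ is thus at most $2C^{n+1}n^{3n/2}l^{-n}$ for every $n$. Taking $n=\lfloor(l/(eC))^{2/3}\rfloor$ bounds it by $Ce^{-cl^{2/3}}$. Since $\cos l\vartheta$ is a polynomial of degree $l$ in $t$, truncating the series at $l=k-3$ gives a polynomial $H_k$ with $|H-H_k|\le Ce^{-ck^{2/3}}$ on $[0,1]$. The polynomial $P_k(t)=1-(p-2)(t+t^2)+t^3H_k(t)$ has the required property. ∎

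## Conclusion

For a normal mean in dimension at least three, the improvement observed in [2] holds for every algebraic estimator with bounded risk: each is strictly dominated by another. For regular estimators, polynomial corrections approximate every improvement and can be iterated to an admissible limit. Among estimators of degree $k$ in $1/(1+\|X\|^2)$ that dominate $\delta_{JS}$, the least remaining gain is $\exp(-\Theta(k^{2/3}))$. Under Student errors, an estimator of degree one can already be admissible and minimax.

The corrections in Theorem 3.9 are not given in closed form, and their degrees are not bounded there. Whether a single sequence of successive improvements can attain the rate of Theorem 3.11 remains open.
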